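# Sharp Normal Approximation for Two-Stage Experiments with Cross-Cluster Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove Berry–Esseen bounds for Hájek-type linear weighted estimators in two-stage experiments with $N$ units, $n$ clusters and interference across clusters. The bounds allow strata of any size and any treated fraction at either stage. They strengthen the central limit theorem of He and Tchetgen Tchetgen (2026) in three ways. First, they give asymptotic normality of cluster-agnostic estimators under unit-level complete randomization, a case left open there. Second, they lower the required variance orders from $n^{-4/3}$ and $N^{-4/3}$ to $n^{-2}$ and $N^{-2}$. Third, when both stages are stratified, they show that the normal mixture arising for cluster-agnostic estimators collapses to a single normal law once the variance is of larger order than $(nN)^{-1}$. Examples show that all three thresholds, and the corresponding rates, are optimal. We also treat weights that are only approximately cluster-agnostic, and we give conservative confidence intervals under unit-level complete randomization with growing strata.

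## 1 Introduction

A two-stage experiment (Hudgens and Halloran, 2008) assigns each of $n$ clusters to a treatment regime and then randomizes the $N$ units according to the regimes of their clusters. He and Tchetgen Tchetgen (2026), henceforth HTT, study linear weighted (LW) estimators for such experiments when interference crosses cluster boundaries. Their central limit theorem (Theorem 4.19) has two parts.

- General LW estimators are asymptotically normal if the smallest eigenvalue of their covariance matrix is $\omega(n^{-4/3})$. Clusters must be randomized independently, or completely within a bounded number of large strata.
- *Cluster-agnostic* estimators have weights that remain unbiased given the cluster assignments. They are conditionally asymptotically normal if the smallest conditional eigenvalue is $\omega(N^{-4/3})$. Units must be randomized independently.

Some common designs fall outside both parts.

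**Example 1.1 (Paired villages with a fixed supply).** Villages are matched in pairs, and one village in each pair receives a larger supply of test kits. Each village distributes its supply by lottery, and relatives in different villages affect one another. The first part of HTT's theorem excludes the pairs, and the second excludes the lottery. Dropping the pairing does not suffice: for an estimator with variance of order $N^{-1}$, the first part would require $N=o(n^{4/3})$.

We prove finite-sample bounds that cover such designs and identify how much variance is needed for normality. For bounded neighborhoods and balanced clusters they are as follows, where $\sigma^2$ is the variance of the linearized contrast, taken conditionally in the second row.

| Estimator | Threshold in HTT | Sharp threshold | Kolmogorov error |
|---|---|---|---|
| General | $n^{-4/3}$ | $n^{-2}$ | $(n\sigma)^{-1}$ |
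| Cluster-agnostic, conditional | $N^{-4/3}$ | $N^{-2}$ | $(N\sigma)^{-1}$ |
| Cluster-agnostic, unconditional | $n^{-4/3}$, otherwise a mixture | $(nN)^{-1}$ | $(N\sigma)^{-1}+(nN\sigma^2)^{-1}$ |

In Example 1.1, a cluster-agnostic estimator with variance of order $N^{-1}$ is therefore within $O(N^{-1/2}+n^{-1})$ of a single normal law, however large the villages are.

## 2 Related works and contributions

The closest work is HTT, whose estimands and estimators we use. Leung (2025) and Lu, Shi and Ding (2026) also study cross-cluster interference. Limit theorems for two-stage designs without interaction between clusters include Ohlsson (1989) and Liu and Hudgens (2014).

Tian, Yang and Ding (2025) prove a Berry–Esseen bound with arbitrary strata for *linear* permutation statistics. Under interference, LW estimators are not linear in the assignments. Bounds for local dependence (Chen and Shao, 2004; Janisch and Lehéricy, 2024) allow nonlinear summands, but need a sparse dependency graph, which large strata destroy. For Bernoulli designs, the cumulant criterion of Janson (1988) reaches the first two thresholds up to an arbitrarily small power. Féray (2018) extends that criterion to weighted dependency graphs, which include sampling without replacement. These two criteria give no rate.

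Our argument combines several known ideas. We solve a Poisson equation to obtain a Stein identity, as in Chatterjee (2007) and Döbler (2020). We pass to Kolmogorov distance by the monotonicity argument of Shao and Zhang (2019) and Zhang (2022). We control fluctuations through second differences, in the spirit of Chatterjee (2009). The spectral gap that we use is due to Diaconis and Shahshahani (1987), and Park and Wager (2026) use Poincaré inequalities for design-based variance estimation.

Our contributions are the following.

(i) *Sharp bounds under arbitrary stratification.* We show that the solution of the Poisson equation inherits the neighborhoods and increment bounds of the summands, uniformly over all stratifications. This yields errors proportional to $\sigma^{-1}$, in place of $\sigma^{-3}$.

(ii) *A joint analysis of both stages.* The interaction between the stages is governed by the geometric mean of the influence of one cluster and that of one unit. This produces the threshold $(nN)^{-1}$.

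(iii) *Inference.* HTT's variance estimator for cluster-agnostic weights remains conservative under complete randomization in growing strata, for any cluster-level design.

## 3 Setup and identification

Cluster $i$ has $N_i$ units and assignment $C_i\in\{0,1\}$. Unit $\alpha=(i,j)$ has treatment $W_\alpha\in\{0,1\}$, outcome $Y_\alpha$ and population weight $\rho_\alpha=g_i/N_i$, where $g_i\ge0$ and $\sum_i g_i=1$. Its neighborhood in an undirected network is $\mathcal N_\alpha\ni\alpha$. The set of clusters meeting $\mathcal N_\alpha$ is $\mathcal N_\alpha^{(cl)}$.

**Assumption 3.1 (Treatments and outcomes).** Given $\mathbf C$, the within-cluster treatment vectors $\mathbf W_i$ are independent with laws $\phi_{C_i}$, which may also depend on $i$. Each $Y_\alpha$ is a fixed function of $\mathbf W_{\mathcal N_\alpha}$, and $|Y_\alpha|\le C_Y$.

Let $\mathbb E_\phi$ denote expectation when every cluster follows regime $\phi$. The unit-level targets $\tau_{\alpha l}$, $l=1,\dots,d$, are either the two means $\mathbb E_\phi Y_\alpha$ or the well-defined means $\mathbb E_\phi[Y_\alpha\mid W_\alpha=w]$. Thus $d\le4$. The estimand $\boldsymbol\tau$ has coordinates $\tau_l=\sum_\alpha\rho_\alpha\tau_{\alpha l}$. This notation covers both vectors in HTT's theorem, whose contrasts are the direct, indirect, total and overall effects.

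**Assumption 3.2 (Identification weights).** Each weight $\beta_{\alpha l}$ is a function of $(\mathbf W_{\mathcal N_\alpha},\mathbf C_{\mathcal N_\alpha^{(cl)}})$, and
$$|\beta_{\alpha l}|\le C_\beta,\qquad \mathbb E[\beta_{\alpha l}Y_\alpha]=\tau_{\alpha l},\qquad \mathbb E\beta_{\alpha l}=1.$$

We measure the conditional bias of the weights by
$$\kappa=\max_{\alpha,l}\Big(\big\|\mathbb E[\beta_{\alpha l}Y_\alpha\mid\mathbf C]-\tau_{\alpha l}\big\|_\infty+\big\|\mathbb E[\beta_{\alpha l}\mid\mathbf C]-1\big\|_\infty\Big).$$
The weights are cluster-agnostic exactly when $\kappa=0$.

## 4 Estimation and asymptotic properties

The Hájek estimator and its linearization are
$$\hat\tau_l=\frac{\sum_\alpha\rho_\alpha\beta_{\alpha l}Y_\alpha}{\sum_\alpha\rho_\alpha\beta_{\alpha l}},\qquad S_l=\sum_\alpha\rho_\alpha\beta_{\alpha l}(Y_\alpha-\tau_l).$$
We set $\hat\tau_l=0$ if its denominator vanishes. As in HTT, let $\boldsymbol\Sigma=\operatorname{Var}(\mathbf S)$ and $\boldsymbol\Sigma(\mathbf c)=\operatorname{Var}(\mathbf S\mid\mathbf C=\mathbf c)$.

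Fix a unit vector $\mathbf a$, and put $\sigma^2=\mathbf a^\top\boldsymbol\Sigma\mathbf a$ and $\sigma^2(\mathbf c)=\mathbf a^\top\boldsymbol\Sigma(\mathbf c)\mathbf a$. When $\sigma>0$, define
$$\Delta=\sup_x\big|P\{\mathbf a^\top(\hat{\boldsymbol\tau}-\boldsymbol\tau)\le x\sigma\}-\Phi(x)\big|.$$
Define $\Delta(\mathbf c)$ in the same way, using $P(\cdot\mid\mathbf C=\mathbf c)$ and $\sigma(\mathbf c)>0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $C_Y$ and $C_\beta$.

### 4.1 Theoretical results

Call a random binary vector *stratified* if it splits into independent blocks of two kinds. A block is either one Bernoulli coordinate, or is uniform over the vectors with a prescribed number of ones. Block sizes, treated counts and Bernoulli probabilities are unrestricted.

**Assumption 4.1 (Randomization schemes).**

(a) The vector $\mathbf C$ is stratified.

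(b) For every $i$ and $c$, the vector $\mathbf W_i$ is stratified under $\phi_c$.

The network enters through the neighborhood sizes $k_1=\max_\alpha|\mathcal N_\alpha^{(cl)}|$ and $k_2=\max_\alpha|\mathcal N_\alpha|$, and through
$$b_1=\max_i\sum_{\alpha:\,i\in\mathcal N_\alpha^{(cl)}}\rho_\alpha,\qquad b_2=\max_{\alpha'}\sum_{\alpha:\,\alpha'\in\mathcal N_\alpha}\rho_\alpha.$$
These are the largest population shares affected by one cluster and by one unit. Note that $k_1\le k_2$ and $b_2\le b_1$.

**Theorem 4.2 (Berry–Esseen bounds).** Suppose Assumptions 3.1 and 3.2 hold.

(i) Under Assumption 4.1(a), with arbitrary within-cluster laws,
$$\Delta\lesssim k_1^{3/2}\,\frac{b_1}{\sigma}.$$

(ii) Under Assumption 4.1(b), with $\kappa=0$ and an arbitrary law of $\mathbf C$,
$$\Delta(\mathbf c)\lesssim k_2^{3/2}\,\frac{b_2}{\sigma(\mathbf c)}\qquad\text{for every }\mathbf c\in\operatorname{supp}(\mathbf C).$$

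(iii) Under Assumption 4.1(a) and (b),
$$\Delta\lesssim k_2^{3/2}\,\frac{\kappa b_1+\sqrt{b_1b_2}}{\sigma}.$$

(iv) Under Assumption 4.1(a) and (b), with $\kappa=0$,
$$\Delta\lesssim k_2^{3/2}\,\frac{b_2}{\sigma}+k_2^2\,\frac{b_1b_2}{\sigma^2}.$$

The theorem allows unbalanced clusters and growing neighborhoods. For asymptotic statements, we keep $C_Y$ and $C_\beta$ fixed and use the following conditions.

**Assumption 4.3 (Regularity).**

(a) $k_1=O(1)$ and $b_1=O(1/n)$.

(b) $k_2=O(1)$ and $\max_\alpha\rho_\alpha=O(1/N)$. In particular, $b_2=O(1/N)$.

HTT's Assumption 4.5 implies these conditions. Their balance conditions give $\rho_\alpha=O(1/N)$. Their cluster-level complexity condition bounds $k_1$ and lets each cluster affect only $O(N/n)$ units, which gives (a). Their bounded-degree condition then gives (b).

**Corollary 4.4 (Central limit theorem).**

(i) In the setting of Theorem 4.2(i), suppose Assumption 4.3(a) holds and $\lambda_{\min}(\boldsymbol\Sigma)=\omega(n^{-2})$. Then $\boldsymbol\Sigma^{-1/2}(\hat{\boldsymbol\tau}-\boldsymbol\tau)\Rightarrow\mathcal N(\mathbf 0,I)$.

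(ii) In the setting of Theorem 4.2(ii), suppose Assumption 4.3(b) holds and $N^2\lambda_{\min}(\boldsymbol\Sigma(\mathbf C))\to\infty$ in probability. Then $\boldsymbol\Sigma(\mathbf C)^{-1/2}(\hat{\boldsymbol\tau}-\boldsymbol\tau)\Rightarrow\mathcal N(\mathbf 0,I)$.

(iii) In the setting of Theorem 4.2(iii), suppose Assumption 4.3(a) and (b) hold and
$$\lambda_{\min}(\boldsymbol\Sigma)=\omega\big(\kappa^2n^{-2}+(nN)^{-1}\big).$$
Then $\boldsymbol\Sigma^{-1/2}(\hat{\boldsymbol\tau}-\boldsymbol\tau)\Rightarrow\mathcal N(\mathbf 0,I)$.

*Remark 4.5.* Parts (i) and (ii) contain HTT's Theorem 4.19. Part (ii) includes unit-level complete randomization, which their Remark 4.22 leaves open.

*Remark 4.6.* HTT note in their Remark 4.20 that their variance condition can fail for nearly cluster-agnostic weights. In the setting of part (iii), inequality (7.6) below gives $\sigma^2=O(\kappa^2/n+1/N)$. Whenever this order is attained, Theorem 4.2(iii) gives $\Delta=O(n^{-1/2})$, for every $\kappa$ and every cluster size.

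### 4.2 Sharpness

**Proposition 4.7 (Lower bounds).** Let $n$ be a multiple of 4, let $q$ be a multiple of 6, and put $N=nq$. Fix integers $1\le J\le n/4$ and $1\le q'\le q/2$, and fix $\theta\in(0,1]$. There are two experiments satisfying Assumptions 3.1, 3.2 and 4.1, with $C_Y=C_\beta=2$, $k_1=k_2=1$, $b_1=1/n$ and $b_2=1/N$, that have the following properties for suitable contrasts.

(A) In the first, $\kappa=2\theta$, the eigenvalues of $\boldsymbol\Sigma$ are $\asymp\kappa^2J/n^2$, and $\Delta\gtrsim J^{-1/2}$.

(B) In the second, $\kappa=0$, the eigenvalues of $\boldsymbol\Sigma$ and of every $\boldsymbol\Sigma(\mathbf c)$ are $\asymp Jq'/N^2$, and
$$\Delta(\mathbf c)\gtrsim(Jq')^{-1/2},\qquad \Delta\gtrsim(Jq')^{-1/2}+J^{-1}.$$

*Remark 4.8.* Experiment (A) matches Theorem 4.2(i) when $\theta=1$, and matches the first term of (iii) for every $\theta$. Experiment (B) matches (ii), and matches (iv) when $q'=q/2$.

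Now take $J=1$, so that the error stays bounded away from zero. The eigenvalues have order $\kappa^2n^{-2}$ in (A). In (B) they have order $N^{-2}$ when $q'=1$ and order $(nN)^{-1}$ when $q'=q/2$. Hence none of the thresholds in Corollary 4.4 can be lowered. We do not claim that the powers of $k_1$ and $k_2$ are optimal.

## 5 Inference

Let $\mathbf K_{\alpha\alpha'}=1\{\mathcal N_\alpha\cap\mathcal N_{\alpha'}\ne\varnothing\}$, and let $\mathbf K^+$ be the positive semidefinite part of $\mathbf K$. HTT's variance estimator for cluster-agnostic weights is
$$\hat\sigma^2=\hat{\mathbf z}^\top\mathbf K^+\hat{\mathbf z},\qquad \hat z_\alpha=\rho_\alpha\sum_la_l\beta_{\alpha l}(Y_\alpha-\hat\tau_l).$$
Let $m$ be the smallest size of a nonconstant, completely randomized block in Assumption 4.1(b). Set $m=\infty$ if there is no such block.

**Theorem 5.1 (Variance conservativeness).** Suppose Assumptions 3.1, 3.2, 4.1(b) and 4.3(b) hold, $\kappa=0$, and $N\to\infty$. Then
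$$\hat\sigma^2\ge\sigma^2(\mathbf C)-O_P\big((Nm)^{-1}+N^{-3/2}\big).$$
If also $m\to\infty$ and $\inf_{\mathbf c}\sigma^2(\mathbf c)=\Omega(N^{-1})$, then Wald intervals for $\mathbf a^\top\boldsymbol\tau$ based on $\hat\sigma$ have asymptotic coverage at least their nominal level.

*Remark 5.2.* HTT's Theorem 5.9 assumes Bernoulli randomization, $n\to\infty$, and an entrywise sparsity condition on $\mathbf K^+$. None of these is needed here. Unlike Theorem 4.2, the coverage statement does not include strata of bounded size.

## 6 Normal approximation under stratified randomization

A *stratified array* $\xi$ consists of finitely many sites, partitioned into strata. Site $v$ carries a binary label $x_v$ and a finite-valued mark $u_v$. In a stratum $s$ with $n_s$ sites, the labels are uniform subject to a fixed total. The label vectors of the strata and all the marks are mutually independent. A Bernoulli treatment is represented as the mark of a singleton stratum. All functions below are defined on the support of $\xi$.

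We use two kinds of *moves*:

- A *swap* exchanges the labels of two sites in a stratum $s$. Each unordered pair has rate $r_e=1/n_s$.
- A *reset* sets one mark $u_v$ to a value $u$. It has rate $r_e=P(u_v=u)$.

Write $\xi^e$ for the result of move $e$, and $[e]$ for its set of one or two sites. The moves involving any given site have total rate at most 2. For every set $U$ of sites and every function $\Psi$,
$$\sum_{e:[e]=U}r_e\,\mathbb E\Psi(\xi,\xi^e)=\sum_{e:[e]=U}r_e\,\mathbb E\Psi(\xi^e,\xi).\tag{6.1}$$

Put $F^e=F(\xi^e)$, $\nabla_eF=F^e-F$ and $LF=\sum_er_e\nabla_eF$. Define
$$\Gamma(G,F)=\tfrac12\sum_er_e\nabla_eG\,\nabla_eF,\qquad \Gamma^*(G,F)=\tfrac12\sum_er_e|\nabla_eG|\,\nabla_eF,$$
and let $\mathcal E(F)=\mathbb E\Gamma(F,F)$. By (6.1), $L$ is self-adjoint and
$$\mathbb E\Gamma(G,F)=-\mathbb E[F\,LG],\qquad \mathbb E\Gamma^*(G,F)=0.\tag{6.2}$$

Now let $\xi_1$ and $\xi_2$ be independent stratified arrays, the first possibly empty. A subscript $t$ on $L$, $\Gamma$, $\Gamma^*$ or $\mathcal E$ indicates moves of $\xi_t$. Let $A_{t\alpha}$ be sets of sites of $\xi_t$ such that
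$$|A_{t\alpha}|\le k,\qquad \sum_{\alpha:\,v\in A_{t\alpha}}\rho_\alpha\le B_t\quad\text{for every site }v\text{ of }\xi_t,\tag{6.3}$$
where $k\ge1$. For a move $e$ of $\xi_t$, write $e\sim\alpha$ if $[e]$ meets $A_{t\alpha}$. Then
$$\sum_{e:\,e\sim\alpha}r_e\le2k,\qquad \sum_{\alpha:\,e\sim\alpha}\rho_\alpha\le2B_t.\tag{6.4}$$

**Proposition 6.1 (Two-stage Stein bound).** Let $f_\alpha$ depend only on the sites in $A_{1\alpha}$ and $A_{2\alpha}$. Suppose that, for some $\eta\in[0,1]$,
$$\mathbb Ef_\alpha=0,\qquad |f_\alpha|\le\rho_\alpha,\qquad |\mathbb E[f_\alpha\mid\xi_1]|\le\eta\rho_\alpha.$$
Put $S=\sum_\alpha f_\alpha$, $\sigma^2=\operatorname{Var}S>0$ and $\delta=\eta B_1+\sqrt{B_1B_2}+B_2$. Then, with absolute constants,
$$\operatorname{Var}\{\operatorname{Var}(S\mid\xi_1)\}\lesssim k^2B_1B_2\,\sigma^2.\tag{6.5}$$
Moreover, for every function $R$ of $(\xi_1,\xi_2)$,
$$\sup_x|P(S+R\le x\sigma)-\Phi(x)|\lesssim\frac{k^{3/2}\delta+\mathbb E|R|+\sqrt{\mathcal E_1(R)+\mathcal E_2(R)}}{\sigma}.\tag{6.6}$$

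The remainder $R$ lets us handle the Hájek denominators with no loss in the rate.

## 7 Proof

### 7.1 Proof of Proposition 6.1

We use three auxiliary lemmas, which are proved in Section 7.5. Throughout, $\Gamma^\circ$ stands for either $\Gamma$ or $\Gamma^*$.

**Lemma 7.1 (Poisson equation).** The following hold for any stratified array.

(a) $\operatorname{Var}F\le\mathcal E(F)$ for every $F$.

(b) Suppose $f$ depends only on $\xi_A$, with $\mathbb Ef=0$ and $|f|\le w$. Then $-Lg=f$ has a unique centered solution. It depends only on $\xi_A$, and $|\nabla_eg|\le2w$ for all $e$.

(c) If $F$ is a sum of functions of at most $k$ sites each, then $\mathcal E(F)\le4k\operatorname{Var}F$.

**Lemma 7.2 (Schur bound).** Let $e$ range over the moves of one array, and $e'$ over the moves of the same or the other array. Suppose $h(e,e')\ge0$ depends only on $[e]$ and $[e']$. Suppose also that $\sum_er_eh(e,e')\le H$ and $\sum_{e'}r_{e'}h(e,e')\le H'$. Then, for any functions $z_e$,
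$$\sum_{e'}r_{e'}\,\mathbb E\Big(\sum_er_eh(e,e')|z_e|\Big)^2\le HH'\sum_er_e\,\mathbb Ez_e^2.$$
The same bound holds with $z_e^{e'}$ in place of $z_e$ on the left.

**Lemma 7.3 (One array).** Let $S=\sum_\alpha f_\alpha$, where $f_\alpha$ is a centered function of a set $A_\alpha$ of at most $k$ sites. Suppose $|f_\alpha|\le w_\alpha$ and $\sum_{\alpha:v\in A_\alpha}w_\alpha\le B$ for every site $v$. Then the centered solution of $-LG=S$ satisfies
$$\mathcal E(G)\le\operatorname{Var}S,\qquad \operatorname{Var}\Gamma^\circ(G,S)\lesssim k^3B^2\operatorname{Var}S.$$

*Proof of Proposition 6.1.* Put
$$M=\mathbb E[S\mid\xi_1],\qquad \tilde S=S-M,\qquad \mathcal V=\operatorname{Var}(S\mid\xi_1).$$
Then $\sigma^2=\operatorname{Var}M+\mathbb E\mathcal V$. Let $G_1(\xi_1)$ be the centered solution of $-L_1G_1=M$. For each fixed $\xi_1$, let $G_2$ be the centered solution of $-L_2G_2=\tilde S$.

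**Each stage separately.** Apply Lemma 7.3 to $M$ with $w_\alpha=\eta\rho_\alpha$. Apply it also to $\tilde S$, conditionally on $\xi_1$, with $w_\alpha=2\rho_\alpha$. This gives $\mathcal E_t(G_t)\le\sigma^2$ and
$$\operatorname{Var}\Gamma_1^\circ(G_1,M)\lesssim k^3\eta^2B_1^2\sigma^2,\qquad \mathbb E\operatorname{Var}\{\Gamma_2^\circ(G_2,\tilde S)\mid\xi_1\}\lesssim k^3B_2^2\sigma^2.\tag{7.1}$$
By (6.2), $\Gamma_1(G_1,M)$ has mean $\operatorname{Var}M$, and $\Gamma_2(G_2,\tilde S)$ has conditional mean $\mathcal V$. For the starred versions, the corresponding means are zero.

**Interaction between the stages.** Let $e$ be a move of $\xi_1$ and $e'$ a move of $\xi_2$. These moves commute, and $\nabla_{e'}M=0$. Therefore
$$|\nabla_{e'}\nabla_e\tilde S|=|\nabla_{e'}\nabla_eS|\le h(e,e'):=4\sum_{\alpha:\,e\sim\alpha,\ e'\sim\alpha}\rho_\alpha.$$
By (6.4),
$$\sum_{e'}r_{e'}h(e,e')\le16kB_1,\qquad \sum_er_eh(e,e')\le16kB_2.$$

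Let $X=\Gamma_1^\circ(G_1,\tilde S)$. The function $G_1$ depends only on $\xi_1$, and $\tilde S$ has mean zero for each value of $\xi_1$. Hence $\mathbb E[X\mid\xi_1]=0$ and
$$|\nabla_{e'}X|\le\tfrac12\sum_er_eh(e,e')|\nabla_eG_1|.$$
Lemma 7.1(a), applied conditionally, and Lemma 7.2 give
$$\mathbb EX^2\le\mathcal E_2(X)\lesssim k^2B_1B_2\,\mathcal E_1(G_1)\le k^2B_1B_2\,\sigma^2.\tag{7.2}$$

Next, (6.2) for the second array gives
$$\nabla_e\mathcal V=\mathbb E[(\tilde S+\tilde S^e)\nabla_e\tilde S\mid\xi_1]=\mathbb E[\Gamma_2(G_2+G_2^e,\nabla_e\tilde S)\mid\xi_1].$$
Consequently,
$$|\nabla_e\mathcal V|\le\tfrac12\,\mathbb E\Big[\sum_{e'}r_{e'}h(e,e')\big(|\nabla_{e'}G_2|+|(\nabla_{e'}G_2)^e|\big)\Bigm|\xi_1\Big].$$
Use Jensen's inequality, and then Lemma 7.2 with the roles of $e$ and $e'$ interchanged. We obtain
$$\operatorname{Var}\mathcal V\le\mathcal E_1(\mathcal V)\lesssim k^2B_1B_2\,\mathcal E_2(G_2),$$
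which proves (6.5).

We have the decomposition
$$\sum_t\Gamma_t^\circ(G_t,S)=\Gamma_1^\circ(G_1,M)+X+\Gamma_2^\circ(G_2,\tilde S).$$
Combining (7.1), (7.2) and (6.5) therefore gives
$$\mathbb E\Big|\sigma^2-\sum_t\Gamma_t(G_t,S)\Big|+\mathbb E\Big|\sum_t\Gamma_t^*(G_t,S)\Big|\lesssim k^{3/2}\delta\sigma.\tag{7.3}$$
By Cauchy–Schwarz, we also have
$$\mathbb E|\Gamma_t^\circ(G_t,R)|\le\sigma\sqrt{\mathcal E_t(R)}.\tag{7.4}$$

**Stein's equation.** Fix $x$, and let $f$ be the bounded solution of
$$f'(y)=yf(y)+1\{y\le x\}-\Phi(x).$$
By Lemma 2.3 of Chen, Goldstein and Shao (2011), the quantities $|f|$, $|f'|$ and $|yf(y)|$ are at most 1, and $yf(y)$ is increasing. Thus $H(y)=yf(y)+1\{y>x\}$ is increasing, $|H|\le2$, and $|f'(y')-f'(y)|\le|H(y')-H(y)|$. Integration gives
$$|f(y')-f(y)-(y'-y)f'(y)|\le(y'-y)\{H(y')-H(y)\}.$$

Let $F=(S+R)/\sigma$. By (6.2), $\mathbb E[Sf(F)]=\sum_t\mathbb E\Gamma_t(G_t,f(F))$. Hence
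$$\begin{aligned}\Big|\mathbb E[Sf(F)]-\mathbb E\Big[f'(F)\sum_t\Gamma_t(G_t,F)\Big]\Big|&\le\tfrac12\sum_t\sum_er_e\,\mathbb E\big[|\nabla_eG_t|\,\nabla_eF\,\nabla_eH(F)\big]\\&=-2\,\mathbb E\Big[H(F)\sum_t\Gamma_t^*(G_t,F)\Big].\end{aligned}$$
Here the inner sum runs over moves of $\xi_t$, and the equality follows from (6.1).

Since $P(F\le x)-\Phi(x)=\mathbb E[f'(F)-Ff(F)]$, its absolute value is at most
$$\frac1{\sigma^2}\mathbb E\Big|\sigma^2-\sum_t\Gamma_t(G_t,S+R)\Big|+\frac4{\sigma^2}\mathbb E\Big|\sum_t\Gamma_t^*(G_t,S+R)\Big|+\frac{\mathbb E|R|}\sigma.$$
Both forms are linear in their second argument, so (7.3) and (7.4) prove (6.6). ∎

### 7.2 Proof of Theorem 4.2 and Corollary 4.4

**The Hájek ratio.** Suppose the experiment is generated by arrays satisfying (6.3), and that $Y_\alpha$ and $\beta_{\alpha l}$ depend only on $A_{1\alpha}$ and $A_{2\alpha}$. Suppose that $\xi_1$ is either empty or equivalent to $\mathbf C$. With $\eta=\min(\kappa,1)$, we claim that
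$$\Delta\lesssim k^{3/2}\delta/\sigma.\tag{7.5}$$

Let $T_l=\sum_\alpha\rho_\alpha(\beta_{\alpha l}-1)$. Center the summands of $S_l$ by subtracting $\rho_\alpha(\tau_{\alpha l}-\tau_l)$; these constants sum to zero. Each $U\in\{S_l,T_l\}$ is then a sum of centered local terms of size $\lesssim\rho_\alpha$. Their conditional means given $\xi_1$ have size $\lesssim\eta\rho_\alpha$.

By (6.4), we have pointwise
$$\Gamma_t(U,U)\lesssim\sum_er_e\Big(\sum_{\alpha:\,e\sim\alpha}\rho_\alpha\Big)^2\le4kB_t.$$
The same calculation bounds $\mathcal E_1(\mathbb E[U\mid\xi_1])$ by a constant times $k\eta^2B_1$. The law of total variance and Lemma 7.1(a) give
$$\mathbb EU^2\lesssim\nu:=k(\eta^2B_1+B_2)\le k\delta.\tag{7.6}$$

Define $\chi(y)=y/(1+y)$ for $y\ge-1/2$, and $\chi(y)=-1$ otherwise. This function is 4-Lipschitz and vanishes at zero. Set $S=\mathbf a^\top\mathbf S$ and $R=-\sum_la_lS_l\chi(T_l)$.

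If every $T_l\ge-1/2$, then $\mathbf a^\top(\hat{\boldsymbol\tau}-\boldsymbol\tau)=S+R$. By (7.6), the complementary event has probability $\lesssim\nu$. This is $\lesssim\nu/\sigma$, because $\sigma\lesssim1$. Cauchy–Schwarz and (7.6) also give $\mathbb E|R|\lesssim\nu$.

Finally,
$$|\nabla_e\{S_l\chi(T_l)\}|\le4|T_l^e|\,|\nabla_eS_l|+4|S_l|\,|\nabla_eT_l|.$$
Squaring and using (6.1), we find
$$\mathcal E_t(R)\lesssim\sum_l\mathbb E\big[T_l^2\,\Gamma_t(S_l,S_l)+S_l^2\,\Gamma_t(T_l,T_l)\big]\lesssim kB_t\nu.$$
Thus $\mathcal E_1(R)+\mathcal E_2(R)\lesssim k^2(B_1+B_2)(\eta^2B_1+B_2)\lesssim k^2\delta^2$. Divide $S$ and $R$ by a constant depending only on $C_Y$ and $C_\beta$, and apply (6.6). This proves (7.5).

To construct the arrays, draw $\mathbf W_i^{(c)}\sim\phi_c$ for all $i$ and $c$, independently of each other and of $\mathbf C$. Set $\mathbf W_i=\mathbf W_i^{(C_i)}$. This reproduces the law in Assumption 3.1.

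**Part (i).** Let $\xi_1$ be empty, and let the sites of $\xi_2$ be the clusters. Site $i$ carries $C_i$, and its mark includes $(\mathbf W_i^{(0)},\mathbf W_i^{(1)})$. Apply (7.5) with $A_{2\alpha}=\mathcal N_\alpha^{(cl)}$ and $(k,B_1,B_2)=(k_1,0,b_1)$.

**Part (ii).** Condition on $\mathbf C=\mathbf c$. Because $\kappa=0$, Assumption 3.2 holds under the conditional law. Let $\xi_1$ be empty and let $\xi_2$ represent $\mathbf W$. Apply (7.5) with $A_{2\alpha}=\mathcal N_\alpha$ and $(k,B_1,B_2)=(k_2,0,b_2)$.

**Part (iii).** Let $\xi_1$ represent $\mathbf C$, and let $\xi_2$ represent the $2N$ variables $W_\alpha^{(c)}$. Take $A_{1\alpha}=\mathcal N_\alpha^{(cl)}$ and $A_{2\alpha}=\mathcal N_\alpha\times\{0,1\}$. Apply (7.5) with $(k,B_1,B_2)=(2k_2,b_1,b_2)$, and use $b_2\le\sqrt{b_1b_2}$.

**Part (iv).** Let $\Lambda=\sigma^2(\mathbf C)/\sigma^2$. Since $\mathbb E[S\mid\mathbf C]=0$, we have $\mathbb E\Lambda=1$. Applying (6.5) to the arrays of part (iii) gives
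$$\operatorname{Var}\Lambda\lesssim k_2^2b_1b_2/\sigma^2.$$

Fix $x$ and put $\psi(\lambda)=\Phi(x/\sqrt\lambda)$. With $y=x/\sqrt\lambda$,
$$\psi'(\lambda)=-\frac{y\,\Phi'(y)}{2\lambda},\qquad \psi''(\lambda)=\frac{y(3-y^2)\,\Phi'(y)}{4\lambda^2}.\tag{7.7}$$
So $|\psi'(1)|\le1$, and $\psi''$ is bounded on $[1/2,\infty)$ uniformly in $x$. We claim that
$$\big|P\{\mathbf a^\top(\hat{\boldsymbol\tau}-\boldsymbol\tau)\le x\sigma\mid\mathbf C\}-\Phi(x)-\psi'(1)(\Lambda-1)\big|\lesssim\frac{k_2^{3/2}b_2}\sigma+(\Lambda-1)^2.$$
When $\Lambda\ge1/2$, this follows from part (ii) and Taylor's theorem. When $\Lambda<1/2$, the left side is at most $2\le8(\Lambda-1)^2$. Taking expectations removes the linear term and proves (iv). ∎

**The corollary.** Given a unit vector $\mathbf u$, take $\mathbf a$ proportional to $\boldsymbol\Sigma^{-1/2}\mathbf u$. Then
$$\mathbf u^\top\boldsymbol\Sigma^{-1/2}(\hat{\boldsymbol\tau}-\boldsymbol\tau)=\mathbf a^\top(\hat{\boldsymbol\tau}-\boldsymbol\tau)/\sigma,\qquad \sigma^2\ge\lambda_{\min}(\boldsymbol\Sigma).$$
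Parts (i) and (iii) follow from Theorem 4.2 and the Cramér–Wold theorem. For part (ii), make this choice separately for each $\mathbf c$. The resulting $\Delta(\mathbf C)$ is at most 1 and tends to zero in probability, so we may average over $\mathbf C$. ∎

### 7.3 Proof of Proposition 4.7

We use two elementary facts.

First, an integer-valued variable with standard deviation $s$ has an atom of mass at least $3/\{4(4s+1)\}$, by Chebyshev's inequality. Its Kolmogorov distance from any continuous law is at least half that mass.

Second, under complete randomization of $M$ coordinates with treated fraction $p$,
$$\operatorname{Var}\sum_it_ix_i=\frac{M}{M-1}\,p(1-p)\sum_i(t_i-\bar t)^2.$$
If $p\in[1/3,2/3]$ and at most half of the $t_i$ are nonzero, this variance is $\asymp\sum_it_i^2$.

In both experiments, take $N_i=q$, $g_i=1/n$ and $\mathcal N_\alpha=\{\alpha\}$. Let $\phi_c$ be complete randomization with fraction $p_c$, where $p_0=1/3$ and $p_1=2/3$. The targets are the marginal means under $\phi_1$ and $\phi_0$, in that order. The Radon–Nikodym weights
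$$\beta^{\rm RN}_{ij}(\phi_c)=W_{ij}\frac{p_c}{p_{C_i}}+(1-W_{ij})\frac{1-p_c}{1-p_{C_i}}$$
are cluster-agnostic, are at most 2, and sum to $q$ in every cluster. Fix disjoint sets $I_1$ and $I_0$ of $J$ clusters each.

**Experiment (A).** Treat $n/2$ clusters by complete randomization, and use the weights
$$\beta_{ij}(\phi_c)=(1-\theta)\beta_{ij}^{\rm RN}(\phi_c)+2\theta\,1\{C_i=c\}.$$
Set $Y_{ij}=3W_{ij}-1$ for $i\in I_1$, set $Y_{ij}=2-3W_{ij}$ for $i\in I_0$, and set all other outcomes to zero. The weights satisfy Assumption 3.2 with $\kappa=2\theta$, and both Hájek denominators equal 1.

The mean outcome of a cluster is $C_i$ on $I_1$ and $1-C_i$ on $I_0$. Its $\beta^{\rm RN}$-weighted mean is nonrandom. Up to an additive constant, therefore,
$$\hat{\boldsymbol\tau}=\frac{2\theta}n\Big(\sum_{i\in I_1}C_i,\ \sum_{i\in I_0}(1-C_i)\Big)^\top.$$
The second fact gives the order of the eigenvalues. The first fact, with $\mathbf a=(1,0)^\top$, gives $\Delta\gtrsim J^{-1/2}$.

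**Experiment (B).** Let the $C_i$ be independent fair coins, and use $\beta^{\rm RN}$. For $j\le q'$, set $Y_{ij}=W_{ij}$ on $I_1$ and $Y_{ij}=1-W_{ij}$ on $I_0$. Set all other outcomes to zero. The estimator for $\phi_c$ is $p_cU_1+(1-p_c)U_0$, where
$$U_1=\frac1N\sum_{i\in I_1}\sum_{j\le q'}\frac{W_{ij}}{p_{C_i}},\qquad U_0=\frac1N\sum_{i\in I_0}\sum_{j\le q'}\frac{1-W_{ij}}{1-p_{C_i}}.$$

Given $\mathbf C$, these two variables are independent, with nonrandom means and variances $\asymp Jq'/N^2$. The estimator is a fixed invertible linear image of $(U_1,U_0)$, which gives the order of the eigenvalues.

For $\mathbf a=(2,-1)^\top/\sqrt5$, the contrast is $U_1/\sqrt5$, and $2NU_1/3$ is an integer. The first fact gives $\Delta(\mathbf c)\gtrsim(Jq')^{-1/2}$ and $\Delta\gtrsim(Jq')^{-1/2}$.

The conditional variance contributed by a cluster of $I_1$ is proportional to $(1-p_{C_i})/p_{C_i}$. So $\Lambda=\sigma^2(\mathbf C)/\sigma^2$ is the average of $J$ independent variables, each uniform on $\{2/5,8/5\}$. For $x=1$, formula (7.7) shows that $\psi''$ has a positive minimum on $[2/5,8/5]$. Therefore
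$$\mathbb E\psi(\Lambda)-\Phi(1)\gtrsim\operatorname{Var}\Lambda=\frac9{25J}.$$
Theorem 4.2(ii) now yields $J^{-1}\lesssim\Delta+(Jq')^{-1/2}\lesssim\Delta$. ∎

### 7.4 Proof of Theorem 5.1

Condition on $\mathbf C=\mathbf c$ and use the array from the proof of Theorem 4.2(ii). All bounds below are uniform in $\mathbf c$. Define $\mathbf z$ like $\hat{\mathbf z}$, with $\boldsymbol\tau$ in place of $\hat{\boldsymbol\tau}$, and let $Q=\mathbf z^\top\mathbf K^+\mathbf z$.

**Concentration.** We have $\|\mathbf K^+\|\le\|\mathbf K\|\le k_2^2$ and $\|\mathbf z\|=O(N^{-1/2})$. By (7.6), $\hat{\boldsymbol\tau}-\boldsymbol\tau=O_P(N^{-1/2})$. Hence $\|\hat{\mathbf z}-\mathbf z\|=O_P(N^{-1})$ and $\hat\sigma^2=Q+O_P(N^{-3/2})$.

With $\mathbf y=\mathbf K^+\mathbf z$,
$$\nabla_eQ=\sum_{\alpha:\,e\sim\alpha}(\nabla_ez_\alpha)(y_\alpha+y_\alpha^e).$$
This sum has at most $2k_2$ terms, and $\nabla_ez_\alpha=O(1/N)$. Lemma 7.1(a), (6.1) and (6.4) give
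$$\operatorname{Var}Q=O(N^{-2})\,\mathbb E\|\mathbf y\|^2=O(N^{-3}).$$
Thus $\hat\sigma^2=\mathbb EQ+O_P(N^{-3/2})$.

**Bias.** Both $\mathbf K^+$ and $\mathbf K^+-\mathbf K$ are positive semidefinite, so
$$\mathbb EQ\ge\operatorname{tr}\{\mathbf K\operatorname{Var}(\mathbf z)\}=\sigma^2(\mathbf c)-\sum_{\mathcal N_\alpha\cap\mathcal N_{\alpha'}=\varnothing}\operatorname{Cov}(z_\alpha,z_{\alpha'}).\tag{7.8}$$
To bound the last sum from above, we adapt the monomial expansion in HTT's Lemma 8.5.

Let $s$ range over the nonconstant, completely randomized blocks, with sizes $n_s\ge m$ and treated fractions $p_s$. For $j\le\min(2k_2,n_s)$, the probability that $j$ specified units of $s$ are all treated is
$$\mu_s(j)=\prod_{h<j}\Big(p_s-\frac{h(1-p_s)}{n_s-h}\Big)=p_s^j-\binom j2\frac{p_s^{j-1}(1-p_s)}{n_s}+O(n_s^{-2}).$$
The error is uniform in $p_s$. It follows that
$$\mu_s(j+j')-\mu_s(j)\mu_s(j')=-\frac{jj'p_s^{j+j'-1}(1-p_s)}{n_s}+O(n_s^{-2}),$$
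and the left side vanishes if $jj'=0$.

For a set $A$ of at most $k_2$ units, let $\pi_A=\prod_{\alpha\in A}\mathbb EW_\alpha$, viewed as a polynomial in the $p_s$. Let $A$ and $A'$ be disjoint sets of this kind. Telescoping over the independent blocks gives
$$\operatorname{Cov}\Big(\prod_{A}W_\alpha,\prod_{A'}W_\alpha\Big)=\sum_{s\text{ meeting both}}\frac1{n_s}\Big\{-p_s(1-p_s)\frac{\partial\pi_A}{\partial p_s}\frac{\partial\pi_{A'}}{\partial p_s}+O(m^{-1})\Big\}.$$

Extend $z_\alpha$ by zero off the support of $\mathbf W_{\mathcal N_\alpha}$. It is then a combination of $O(1)$ monomials with coefficients $O(1/N)$. By bilinearity, there are numbers $t_{\alpha s}=O(1/N)$, equal to zero unless $s$ meets $\mathcal N_\alpha$, such that for disjoint neighborhoods
$$\operatorname{Cov}(z_\alpha,z_{\alpha'})=\sum_{s\text{ meeting both}}\frac1{n_s}\big\{-t_{\alpha s}t_{\alpha's}+O(N^{-2}m^{-1})\big\}.$$

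At most $k_2n_s$ neighborhoods meet $s$, so the error terms sum to $O((Nm)^{-1})$. Summed over *all* pairs, the main terms equal $-\sum_s(\sum_\alpha t_{\alpha s})^2/n_s\le0$. Removing the $O(N)$ overlapping pairs changes this by $O((Nm)^{-1})$.

Hence (7.8) is at least $\sigma^2(\mathbf c)-O((Nm)^{-1})$, which proves the first claim. Under the additional conditions, $\hat\sigma\ge(1-o_P(1))\sigma(\mathbf C)$. The coverage claim then follows from Theorem 4.2(ii). ∎

### 7.5 Proof of auxiliary lemmas

*Proof of Lemma 7.1.* We first show that, for every $g$,
$$\max_e\|\nabla_eg\|_\infty\le\max_e\|\nabla_eLg\|_\infty.\tag{7.9}$$

Let $e$ swap sites $v$ and $v'$ of a stratum $s$, and put $D=\nabla_eg$. All swaps in $s$ have the same rate, so $L$ commutes with composition by $e$. Thus $LD=\nabla_eLg$. Moreover $D^e=-D$, and $D=0$ whenever $x_v=x_{v'}$.

If $D\not\equiv0$, choose $\xi$ with $D(\xi)=\|D\|_\infty$. At this state $x_v\ne x_{v'}$, and every term of
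$$-LD(\xi)=\sum_{e'}r_{e'}\{D(\xi)-D(\xi^{e'})\}$$
is nonnegative. The move $e$ contributes $2D(\xi)/n_s$. For each of the other $n_s-2$ sites of $s$, swapping it with one of $v,v'$ makes the labels at $v$ and $v'$ equal. That move contributes $D(\xi)/n_s$. Hence $-LD(\xi)\ge D(\xi)$, as required for swaps.

For resets, fix a site $v$ and two mark values $u,u'$. Let $D$ be the value of $g$ at $u_v=u$ minus its value at $u_v=u'$. The corresponding difference of $-Lg$ is $D-L'D$, where $L'$ omits the resets at $v$. At a maximum of $D$ we have $L'D\le0$. So $\max D$ is at most the right side of (7.9). Interchanging $u$ and $u'$ completes the proof of (7.9).

The moves connect the support of $\xi$, so a nonconstant function has some nonzero increment. Applying (7.9) to eigenfunctions shows that every nonconstant eigenfunction of $-L$ has eigenvalue at least 1. This proves (a).

Next, we show that $L$ preserves the space $\mathcal H_A$ of functions of $\xi_A$. Only swaps between a site $v\in A\cap s$ and a site of $s\setminus A$ need checking. Such a swap either flips $x_v$ or has no effect. The number that flip $x_v$ is a function of $\xi_A$, because the label total in $s$ is fixed.

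Thus $-L$ is invertible on the centered functions in $\mathcal H_A$. Together with (7.9) and $|\nabla_ef|\le2w$, this proves (b).

If $|A|\le k$, then $\|Lf\|_\infty\le4k\|f\|_\infty$ on $\mathcal H_A$. By self-adjointness, $\mathcal H_A$ is spanned by eigenfunctions of $-L$ with eigenvalues at most $4k$. Any sum of functions from such spaces lies in the span of these eigenfunctions. This proves (c). ∎

*Proof of Lemma 7.2.* By Cauchy–Schwarz, the squared inner sum is at most $H\sum_er_eh(e,e')z_e^2$. Take expectations, multiply by $r_{e'}$ and sum over $e'$. For the second version, group the moves $e'$ according to $[e']$, and use (6.1) to replace $(z_e^{e'})^2$ by $z_e^2$. ∎

*Proof of Lemma 7.3.* By Lemma 7.1(a), $\mathbb EG^2\le\mathbb ES^2$. Hence $\mathcal E(G)=\mathbb E[GS]\le\operatorname{Var}S$.

By Lemma 7.1(b), $G=\sum_\alpha g_\alpha$, where $g_\alpha$ depends only on $A_\alpha$. Both $|\nabla_ef_\alpha|$ and $|\nabla_eg_\alpha|$ are at most $2w_\alpha1\{e\sim\alpha\}$. In particular, $|\nabla_eS|$ and $|\nabla_eG|$ are at most $4B$.

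Moves on disjoint sets of sites commute. For two such moves, a second difference of $f_\alpha$ or $g_\alpha$ vanishes unless both moves meet $A_\alpha$. Therefore $|\nabla_{e'}\nabla_eS|$ and $|\nabla_{e'}\nabla_eG|$ are both bounded by
$$h(e,e')=4\sum_{\alpha:\,e\sim\alpha,\ e'\sim\alpha}w_\alpha+8B\,1\{[e]\cap[e']\ne\varnothing\}.$$
This kernel is symmetric, and $\sum_{e'}r_{e'}h(e,e')\le16kB+32B\le48kB$.

The product rule for differences, together with $\big||y|-|y'|\big|\le|y-y'|$, gives
$$|\nabla_{e'}\Gamma^\circ(G,S)|\le\tfrac12\sum_er_eh(e,e')\big(|\nabla_eS|+|(\nabla_eG)^{e'}|\big).$$
By Lemma 7.1(a), Lemma 7.2 and Lemma 7.1(c),
$$\operatorname{Var}\Gamma^\circ(G,S)\lesssim k^2B^2\{\mathcal E(S)+\mathcal E(G)\}\le k^2B^2(4k+1)\operatorname{Var}S.\qquad∎$$
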